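## THE WORST-CASE RATE OF POLICY IMPROVEMENT AND THE ESSENTIAL SPECTRUM OF THE OPTIMAL CHAIN

Claude

*Autonomous unpublished manuscript*

We determine the worst-case rate of convergence of Howard's policy improvement routine, given the transition kernel $P$ of an optimal stationary policy. The state space is any Borel set, the action spaces are compact, and the discount factor is $\beta<1$. The reward is bounded and continuous in the action, and the law of motion is continuous in the action in total variation. The rate is $\beta\rho(P)$, where $\rho(P)$ is the essential spectral radius of $P$. For every kernel $P$ it is attained by a process whose only optimal stationary policy has kernel $P$. Thus, in the worst case, the routine has a better rate than successive approximation exactly when $P$ satisfies Doeblin's condition, and is superlinear exactly when $\rho(P)=0$. If each policy is evaluated by only $m$ steps, the worst-case rate is $\max\{\beta^m,\beta\rho(P)\}$. Under mere setwise continuity, the formula for Howard's routine holds on countable state spaces and fails on every uncountable one.

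**1. Introduction.** A system moves in a Borel set $S$ of states. At state $s$ an action $a$ is chosen from a compact set $A(s)$, a bounded reward $r(s,a)$ is received, and the next state is drawn from $q(\cdot\mid s,a)$. Rewards are discounted by a factor $0<\beta<1$. A Borel selection $f$ of $A(\cdot)$ gives a stationary policy $f^\infty$, with return $I(f^\infty)$ and kernel $P_f(s,\cdot)=q(\cdot\mid s,f(s))$. The optimal return is denoted by $v^*$.

Howard's routine [6] computes the return of the current policy and passes to a policy that is greedy for this return. Furukawa [4] showed that, if $r$ is continuous and $q$ is setwise continuous in the action, the routine can be carried out on any Borel state space and its returns increase to $v^*$. His proof compares the routine with successive approximation, and so gives an error $O(\beta^k)$ after $k$ steps. But a step of the routine costs much more than a step of successive approximation. Our problem is to find when the routine is faster, and by how much. By the *rate* we mean the upper limit of the $k$th root of the error, and *superlinear* means rate zero.

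Puterman and Brumelle [9] treated the routine as Newton's method. They obtained higher-order convergence when the greedy kernel is a Hölder function of the value in operator norm. Puterman and Shin [10] obtained the rate $\beta^m$ for the version with $m$ evaluation steps, when the greedy kernels converge in norm. Santos and Rust [11] proved superlinear convergence for discretized growth models, with constants depending on the grid. Bokanowski, Maroso and Zidani [2] proved it for finite $S$ and compact action spaces. For elliptic Bellman equations, Smears and Süli [13] and Ito, Reisinger and Zhang [7] derived it from semismoothness.

In the other direction, the factor $\beta$ cannot be improved in a bound valid for all finite processes and independent of their size [8]. The known bounds on the number of steps to termination grow with that size [12]. We know of no earlier result that determines the rate between these extremes.

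In this paper we assume that $r$ is continuous in the action and that $q$ is continuous in the action in total variation. We prove that, among the processes in which a given kernel $P$ is optimal, the worst rate of the routine with $m$ evaluation steps is
$$\max\{\beta^m,\ \beta\rho(P)\},\qquad 1\le m\le\infty. \tag{1.1}$$
Successive approximation is the case $m=1$, and Howard's routine is $m=\infty$. Isolated eigenvalues of finite multiplicity therefore have no effect on Howard's worst-case rate, however close to 1 they are. No smoothness, convexity, density or uniqueness of maximizers is assumed, and the kernels of the other policies do not enter (1.1).

Section 3 gives the upper bound. Section 4 constructs, for every $P$, processes that attain it. Section 5 shows what remains true under setwise continuity. Section 6 transfers the upper bound to some problems with unbounded reward or average reward.

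**2. Preliminaries.** Let $M(S)$ be the space of bounded Borel functions on $S$, with the supremum norm $\|\cdot\|$. We write $pu=\int u\,dp$. For probability measures put $d(p,p')=\sup_B|p(B)-p'(B)|$. Then $|pu-p'u|\le d(p,p')\|u\|$ for $u\ge0$.

ASSUMPTION (I). $A$ is a compact subset of a Euclidean space. The sets $A(s)\subset A$ are nonempty and closed, and $A(\cdot)$ is Borel measurable for the Hausdorff metric.

ASSUMPTION (II). $r$ is a bounded Borel function on $S\times A$, continuous in $a$.

ASSUMPTION (III). For all $s\in S$ and $u\in M(S)$, the integral $\int u\,dq(\cdot\mid s,a)$ is continuous in $a$.

ASSUMPTION (III\*). For all $s\in S$, the map $a\mapsto q(\cdot\mid s,a)$ is continuous for the metric $d$.

The first three are the assumptions of [4], and (III\*) implies (III). Put
$$L_au(s)=r(s,a)+\beta\int u\,dq(\cdot\mid s,a),\qquad L_fu(s)=L_{f(s)}u(s),\qquad Tu(s)=\max_{a\in A(s)}L_au(s).$$

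PROPOSITION 2.1 ([4], Theorems 4.1 and 4.2). *Assume (I), (II), (III). For each $u\in M(S)$ there is a Borel selection $f$ with $L_fu=Tu$. The operators $L_f$ and $T$ are monotone $\beta$-contractions of $M(S)$, with fixed points $I(f^\infty)$ and $v^*$. An optimal stationary policy exists.*

The kernel of any optimal stationary policy will be called an *optimal kernel*.

DEFINITION 2.1. Let $m\in\{1,2,\dots,\infty\}$. A *run of order $m$* consists of any $v_0\in M(S)$, together with Borel selections $f_1,f_2,\dots$ and functions $v_1,v_2,\dots$ such that
$$L_{f_{k+1}}v_k=Tv_k,\qquad v_{k+1}=L_{f_{k+1}}^{\,m}v_k .$$
Here $L_f^\infty v=I(f^\infty)$, and we put $\beta^\infty=0$. *Howard's routine* is a run of order $\infty$ with $v_0=I(f_0^\infty)$.

DEFINITION 2.2. The *essential spectral radius* of a bounded operator $Q$ on the complexification of $M(S)$ is
$$\rho(Q)=\lim_{t\to\infty}\big(\inf\{\|Q^t-V\|;\ V\text{ compact}\}\big)^{1/t}.$$

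Outside the disc of this radius, the spectrum consists of isolated eigenvalues of finite multiplicity. We use the following description, due to Hennion. Earlier results of this kind are in Wu [14].

PROPOSITION 2.2 ([5], Theorem III.3 (i)). *Let $P$ be a Markov kernel on $S$. Then $\rho(P)$ is the infimum of the numbers $\sigma>0$ for which there are an integer $\ell\ge1$, a probability measure $\nu$ and a number $\tau>0$ such that, for Borel sets $B$,*
$$\nu(B)\le\tau\quad\text{implies}\quad P^\ell(s,B)\le\sigma^\ell\ \text{ for all }s\in S. \tag{2.1}$$

In particular, $\rho(P)<1$ is Doeblin's condition.

**3. Upper bound for the rate.** Throughout this section (I), (II), (III\*) hold, and $P=P_{f^*}$ is an optimal kernel. The plan is to show that, at all but boundedly many steps, the new error is concentrated on a set of small measure. By (2.1), the optimal chain then reduces it at the required rate.

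Call a run *increasing* if $Tv_0\ge v_0$. For such a run put
$$e_k=v^*-v_k,\qquad \varepsilon_k=\|e_k\|,\qquad c(s,a)=v^*(s)-L_av^*(s)\ge0 .$$
The action $f_{k+1}(s)$ minimizes over $A(s)$ the quantity
$$v^*(s)-L_av_k(s)=c(s,a)+\beta\int e_k\,dq(\cdot\mid s,a). \tag{3.1}$$
Let $\eta_k(s)=c(s,f_{k+1}(s))/\varepsilon_k$, with $\eta_k=0$ if $\varepsilon_k=0$. For $u\ge0$ in $M(S)$ define
$$Uu(s)=\max_{a\in A(s)}\int u\,dq(\cdot\mid s,a),\qquad Wu=\sum_{t\ge0}\beta^tU^tu .$$
These functions are Borel, by Proposition 2.1 with $r=0$. The operator $U$ is monotone, positively homogeneous and countably subadditive. Hence $\beta UWu\le Wu$.

LEMMA 3.1. *An increasing run of order $m$ satisfies*

(a) *$e_k\ge0$, $\ e_{k+1}\le\beta Pe_k$ and $0\le\eta_k\le1$;*

(b) *$e_{k+i}\le\varepsilon_k\big(\beta^{mi}+\sum_{j=k}^{k+i-1}W\eta_j\big)$ for all $i\ge1$.*

PROOF. (a) If $Tv_k\ge v_k$, the sequence $L^t_{f_{k+1}}v_k$ increases with $t$. Therefore
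$$Tv_k\le v_{k+1}\le L_{f_{k+1}}v_{k+1}\le Tv_{k+1}.$$
By induction $Tv_k\ge v_k$ for all $k$, and so $v_k\le v^*$. Both $e_{k+1}$ and $c(\cdot,f_{k+1}(\cdot))$ are at most
$$v^*-Tv_k\le L_{f^*}v^*-L_{f^*}v_k=\beta Pe_k .$$

(b) With $f=f_{k+1}$ we have
$$e_{k+1}=\varepsilon_k\sum_{t<m}(\beta P_f)^t\eta_k+(\beta P_f)^me_k\le\varepsilon_kW\eta_k+(\beta U)^me_k,$$
where the last terms are absent if $m=\infty$. Iterate this inequality, using $\beta UWu\le Wu$ and $\varepsilon_j\le\varepsilon_k$ for $j\ge k$. ∎

Let $N(s,\delta)$ be the least number of parts in a partition of $A(s)$ such that, within each part, the laws $q(\cdot\mid s,a)$ are at distance at most $\delta$ from each other. It is finite by (III\*). The next lemma is a counting form of the semismoothness property used in [2], [7] and [13].

LEMMA 3.2. *For every increasing run, every finite set $J$ of indices, every $s$ and every $\delta>0$,*
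$$\sum_{k\in J}\eta_k(s)\le\delta|J|+\frac{N(s,\delta)}{1-\beta}.$$

PROOF. Let $E$ be one part of such a partition, and put $c_E=\inf_{a\in E}c(s,a)$. Consider the $k\in J$ with $\varepsilon_k>0$ and $f_{k+1}(s)\in E$. Comparing $f_{k+1}(s)$ in (3.1) with the other actions of $E$, we get
$$c_E/\varepsilon_k\le\eta_k(s)\le\delta+c_E/\varepsilon_k .$$
For the last of these indices, $c_E/\varepsilon_k\le1$. Since $\varepsilon_{k+1}\le\beta\varepsilon_k$, the sum of $c_E/\varepsilon_k$ over all of them is at most $1/(1-\beta)$. Now add over the parts. ∎

LEMMA 3.3. *Let $\nu$ be a probability measure on $S$, and let $\alpha>0$. There is a number $K$, depending only on $A(\cdot),q,\beta,\nu,\alpha$, such that for every reward and every increasing run, $\nu(W\eta_k)>\alpha$ holds for at most $K$ indices $k$.*

PROOF. Suppose not. For each $n$ choose a reward, an increasing run with functions $\eta^{(n)}_k$, and a set $J_n$ of $n$ indices at which the inequality holds. Put
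$$h_{n,t}=\frac1n\sum_{k\in J_n}U^t\eta_k^{(n)} .$$
These functions take values in $[0,1]$.

Fix $s$ and $\delta$, and take one action $b_j$ from each of the $N(s,\delta)$ parts of $A(s)$. For $0\le u\le1$ we have $Uu(s)\le\delta+\sum_j\int u\,dq(\cdot\mid s,b_j)$. With Lemma 3.2 this gives
$$h_{n,0}(s)\le\delta+\frac{N(s,\delta)}{(1-\beta)n},\qquad h_{n,t+1}(s)\le\delta+\sum_{j=1}^{N(s,\delta)}\int h_{n,t}\,dq(\cdot\mid s,b_j). \tag{3.2}$$
Let $n\to\infty$ and then $\delta\to0$. By bounded convergence and induction on $t$, we get $h_{n,t}\to0$ pointwise for every $t$. Hence $\sum_t\beta^t\nu h_{n,t}\to0$. But this sum exceeds $\alpha$ for every $n$. ∎

THEOREM 3.1. *Assume (I), (II), (III\*). Let $P$ be any optimal kernel, and let $\lambda>\max\{\beta^m,\beta\rho(P)\}$. There is a constant $C$ such that every run of order $m$ satisfies*
$$\|v^*-v_k\|+\|v^*-I(f_{k+1}^\infty)\|\le C\lambda^k\|v^*-v_0\|\qquad\text{for all }k\ge0 .$$
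*The constant depends only on $A(\cdot),q,\beta,P,m,\lambda$. In particular, it is the same for all starting points, all ways of breaking ties, and all rewards for which $P$ is optimal.*

PROOF. First let the run be increasing, and put $x_k=\varepsilon_k/\lambda^k$. By Lemma 3.1 (a),
$$x_{k+1}\le(\beta/\lambda)x_k . \tag{3.3}$$
If $\lambda\ge\beta$, then $x_k\le x_0$. So suppose $\lambda<\beta$.

Choose $\sigma<\lambda/\beta$ and $\ell,\nu,\tau$ satisfying (2.1), and put $\theta=(\beta\sigma/\lambda)^\ell<1$. Since $\beta^m<\lambda$, there is an $i\ge1$ with
$$\beta^{mi}\le\delta:=\tfrac12(1-\theta)\lambda^{i+\ell}.$$
Let $\zeta_k=\sum_{j=k}^{k+i-1}W\eta_j$, and call $k$ *exceptional* if $\nu\zeta_k>\tau\delta$. By Lemma 3.3 with $\alpha=\tau\delta/i$, at most $iK$ indices are exceptional.

Suppose that $k$ is not exceptional. Then the set $B=\{\zeta_k>\delta\}$ has $\nu(B)\le\tau$. Outside $B$ we have $e_{k+i}\le2\delta\varepsilon_k$, by Lemma 3.1 (b). Hence Lemma 3.1 (a) and (2.1) give
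$$\varepsilon_{k+i+\ell}\le\beta^\ell\|P^\ell e_{k+i}\|\le(\beta\sigma)^\ell\varepsilon_{k+i}+2\delta\varepsilon_k .$$
Equivalently,
$$x_{k+i+\ell}\le\theta x_{k+i}+(1-\theta)x_k .$$
The running maximum of $(x_k)$ therefore increases at most $i+\ell+iK$ times. By (3.3),
$$\varepsilon_k\le(\beta/\lambda)^{i+\ell+iK}\lambda^k\varepsilon_0 .$$
The bound for the policies follows from
$$v^*-I(f_{k+1}^\infty)=\varepsilon_k\sum_{t\ge0}(\beta P_{f_{k+1}})^t\eta_k\le\frac{\varepsilon_k}{1-\beta}.$$

An arbitrary run is reduced to this case by a shift, as in [3]. Put $b=(1+\beta)\|v^*-v_0\|/(1-\beta)$, so that $\|Tv_0-v_0\|\le(1-\beta)b$. The functions $v_0-b$ and $v_k-\beta^{mk}b$, $k\ge1$, form an increasing run with the same selections $f_k$. Since $\beta^{mk}\le\lambda^k$, the theorem follows. ∎

REMARK 3.1. Suppose that $N(s,\delta)\le N(\delta)$ for all $s$. Then (3.2) gives bounds for $\|h_{n,t}\|$ that tend to zero and involve only $N(\cdot)$ and $\beta$. So $C$ depends only on $\beta,m,\lambda,N(\cdot)$ and the numbers $\sigma,\ell,\tau$ used above. Consider, for instance, finite processes with a bounded number of actions per state, whose optimal kernels satisfy (2.1) with common $\sigma,\ell,\tau$. For them the estimate holds for each $\lambda>\max\{\beta^m,\beta\sigma\}$, independently of the number of states.

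REMARK 3.2. Howard's routine is superlinear whenever, for some $\ell$, all the measures $P^\ell(s,\cdot)$ are bounded above by one finite measure. This holds if the optimal kernel has a bounded density with respect to a probability measure. It also holds if the optimal chain reaches a fixed state $s_0$ within $\ell$ steps, as under replacement at a bounded age, because then $P^\ell(s,\cdot)\le\sum_{t\le\ell}P^t(s_0,\cdot)$.

**4. Processes attaining the bound.** A simple case shows the mechanism.

EXAMPLE 4.1. Let $S=\{0,1,2,\dots\}$ and $0<\alpha\le1$. State 0 is absorbing and has no cost. At $s\ge1$ there are two actions. Continuing is free, and leads to $s-1$ with probability $\alpha$ and to 0 otherwise. Quitting costs $(\beta\alpha)^s/s$ and leads to 0. The optimal kernel has $\rho(P)=\alpha$. If $f_0$ always quits, then $f_k$ continues exactly at $1,\dots,k$, and its error is $(\beta\alpha)^{k+1}/(k+1)$.

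Here the error survives by moving to infinity. For a general kernel we need a substitute for infinity, and a way to measure what lies there. The functional in the next lemma is obtained by an Abel limit, as in classical Perron–Frobenius theory.

LEMMA 4.1. *Let $P$ be a Markov kernel on $S$ with $\rho=\rho(P)>0$. There are Borel sets $B_n\downarrow\emptyset$ and a functional $\Lambda\ge0$ on the nonnegative functions of $M(S)$ such that*

(a) *$\Lambda$ is subadditive and positively homogeneous, and $\Lambda(1)=1$;*

(b) *if $u\le u'$ on some $B_n$, then $\Lambda(u)\le\Lambda(u')$;*

(c) *$\Lambda(Pu)\ge\rho\Lambda(u)$.*

PROOF. We choose points $x_\ell$ and Borel sets $F_\ell$, $\ell\ge1$, inductively. Write
$$\mu_\ell=\sum_{t\ge0}2^{-t-1}P^t(x_\ell,\cdot),\qquad E_\ell=\Big\{s;\ \sum_{t=0}^{\ell}P^t(s,F_\ell)>\rho^\ell/4\Big\}.$$
Since $\mu_jP^t\le2^t\mu_j$, Markov's inequality gives $\mu_j(E_\ell)\le2^{\ell+3}\rho^{-\ell}\mu_j(F_\ell)$.

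By Proposition 2.2, condition (2.1) with $\sigma^\ell=\rho^\ell/2$ fails for all $\nu$ and $\tau$. Take for $\nu$ the average of $\mu_1,\dots,\mu_{\ell-1}$ (any $\nu$ if $\ell=1$), and take $\tau$ small. We obtain $x_\ell$ and $F_\ell$ with
$$P^\ell(x_\ell,F_\ell)>\rho^\ell/2,\qquad \mu_j(E_\ell)\le2^{-\ell}\quad\text{for }j<\ell .$$
The set $Z=\limsup E_\ell$ is null for every $\mu_j$. Put $B_n=\big(\bigcup_{\ell\ge n}E_\ell\big)\setminus Z$. These sets decrease to $\emptyset$.

Start the chain at $x_\ell$. It almost surely avoids $Z$. The probability that it leaves $E_\ell$ by time $\ell$ and is in $F_\ell$ at time $\ell$ is at most $\rho^\ell/4$, by the Markov property at the first exit. So, for $\ell\ge n$, it stays in $B_n$ at times $0,\dots,\ell$ with probability at least $\rho^\ell/4$. It follows that the operator $Q_nu=1_{B_n}P(1_{B_n}u)$ has spectral radius at least $\rho$. Hence $\|Q_n^t1\|\ge\rho^t$ for all $n$ and $t$.

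For $t\ge1$ and $u\ge0$, let $\omega_t(u)$ be the decreasing limit of $\|Q_n^tu\|$ as $n\to\infty$. The sequence $\omega_t(1)$ is submultiplicative, so
$$\rho':=\lim_t\omega_t(1)^{1/t}=\inf_t\omega_t(1)^{1/t}\ge\rho .$$
Thus $\sum_{t\ge1}z^t\omega_t(1)$ is finite for $0<z<1/\rho'$ and tends to infinity as $z\uparrow1/\rho'$. Define
$$\Lambda(u)=\limsup_{z\uparrow1/\rho'}\frac{\sum_{t\ge1}z^t\omega_t(u)}{\sum_{t\ge1}z^t\omega_t(1)} .$$
Properties (a) and (b) are immediate. From $Pu\ge Q_nu$ we get $\omega_t(Pu)\ge\omega_{t+1}(u)$. Since the denominator tends to infinity, this gives $\Lambda(Pu)\ge\rho'\Lambda(u)$, which proves (c). ∎

The next two constructions share a frame. The actions are $a_*=0$ and $a_k=1/(k+1)$, $k\ge0$. The reward is $-c$, where $c\ge0$ is a bounded cost. The action $a_*$ is always feasible, has law $P(s,\cdot)$ and costs nothing. Thus $v^*=0$, the kernel $P$ is optimal, and $c$ is the function in (3.1).

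The action $a_k$ is feasible on a Borel set $D_k$, and each state lies in finitely many $D_k$. Off $D_k$ we formally give $a_k$ the law and the cost of $a_*$. Then every $A(s)$ is finite, and (I), (II), (III\*) hold.

THEOREM 4.1. *Let $P$ be any Markov kernel on $S$ with $\rho=\rho(P)>0$. There is a process on $S$ satisfying (I), (II), (III\*), with finite sets $A(s)$, such that*

(a) *there is exactly one optimal stationary policy, and its kernel is $P$;*

(b) *from a suitable $f_0$, Howard's routine meets no ties, and*
$$\|v^*-I(f_k^\infty)\|\ge\frac{(\beta\rho)^k}{(k+1)^2}\qquad\text{for all }k\ge0 .$$

PROOF. The action $a_{k+1}$ will make a step of $P$ and then replace the new state by a representative. The representative has nearly the same errors as that state before time $k$, and almost no error at time $k$. So $a_{k+1}$ first becomes attractive at time $k$.

Put $H=1/(1-\beta)$, $G=\sum_{t\ge0}(\beta P)^t$, and
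$$\theta_k=\frac{k+1}{k+2},\qquad b_k=\frac{(\beta\rho)^k}{(k+1)^2},\qquad \delta_k=\tfrac12(1-\theta_k)^2\beta\rho\,b_k .$$
At stage $k$ we choose a Borel map $\varphi_k:S\to S$ with finite range, an integer $n_k>k$, a set $D_k\subset B_{n_k}$, and the law and the cost $c_k>0$ of $a_k$ on $D_k$. We then let $f_k=a_k$ on $D_k$ and $f_k=a_*$ elsewhere, and we put
$$e_k=-I(f_k^\infty),\qquad g_k=\beta Pe_k .$$
We shall secure the following properties:

(i) $|e_j\circ\varphi_k-e_j|\le\delta_k$ for $j<k$;

(ii) $e_k\circ\varphi_k\le(1-\beta)\delta_k$;

(iii) $g_k\le e_k\le H$ and $\Lambda(e_k)\ge b_k$;

(iv) if $k\ge1$, then $e_k\le e_{k-1}$ on $S$, and $g_k<c_k$ on $D_k$.

Since $e_k=\beta Pe_k$ off $D_k$, we have a maximum principle for $w\in M(S)$:
$$w\ge\beta Pw\ \text{ on }S\quad\text{and}\quad w\ge e_k\ \text{ on }D_k\qquad\text{imply}\qquad w\ge e_k\ \text{ on }S. \tag{4.1}$$
Indeed, these hypotheses give $\|(e_k-w)^+\|\le\beta\|(e_k-w)^+\|$.

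*Choice of $\varphi_k$ and $n_k$.* Each stage begins as follows. Divide $S$ into finitely many Borel sets on which $e_0,\dots,e_{k-1}$ oscillate by at most $\delta_k$. Let $\varphi_k$ send each of these sets to one of its points. This gives (i).

Since $G1_{B_n}\downarrow0$ pointwise, there is an $n_k>k$ with $H\,G1_{B_{n_k}}\le(1-\beta)\delta_k$ on the finite range of $\varphi_k$. Property (ii) will then follow from $e_k\le H$, by (4.1) with $w=H\,G1_{B_{n_k}}$.

*Stage 0.* Let $D_0=B_{n_0}$, and let $a_0$ have law $P(s,\cdot)$ and cost 1. Then $e_0=G1_{D_0}$, and (iii) holds.

*Stage $k+1$.* Put
$$D_{k+1}=\{s\in B_{n_{k+1}};\ (1-\theta_k)g_k(s)>2\delta_k\},\qquad c_{k+1}=\theta_kg_k+\delta_k .$$
Let the law of $a_{k+1}$ be the image of $P(s,\cdot)$ under $\varphi_k$. By (ii),
$$c_{k+1}+\beta P(e_k\circ\varphi_k)\le\theta_kg_k+(2-\beta)\delta_k<g_k\qquad\text{on }D_{k+1}. \tag{4.2}$$
The function $-L_{f_{k+1}}(-e_k)$ equals the left side of (4.2) on $D_{k+1}$, and equals $g_k$ elsewhere. It is therefore at most $e_k$. By monotonicity,
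$$e_{k+1}\le-L_{f_{k+1}}(-e_k)\le e_k\le H .$$
Apply (4.1) to $e_{k+1}$ with $w=\theta_ke_k+(2-\beta)\delta_k$. We get $e_{k+1}\le w$. Since $\beta(2-\beta)<1$, it follows that
$$g_{k+1}\le\theta_kg_k+\beta(2-\beta)\delta_k<c_{k+1}\le e_{k+1}\qquad\text{on }D_{k+1}.$$
Off $D_{k+1}$ we have $g_{k+1}=e_{k+1}$.

On all of $B_{n_{k+1}}$ we have $\theta_kg_k\le e_{k+1}+2\theta_k\delta_k/(1-\theta_k)$. Lemma 4.1 now gives
$$\Lambda(e_{k+1})\ge\theta_k\beta\rho\,b_k-\theta_k(1-\theta_k)\beta\rho\,b_k=b_{k+1}.$$
This proves (iii) and (iv), and completes the construction. All costs are at most $H+1$.

*The routine follows $(f_k)$.* Consider (3.1) at time $k$, for the actions feasible at $s$.

- For $a_*$ its value is $g_k(s)$, and for $a_0$ it is $1+g_k(s)$.
- For $a_j$ with $1\le j\le k$, it is at least $c_j(s)>g_j(s)\ge g_k(s)$, by (iv).
- For $a_{k+1}$ it is less than $g_k(s)$, by (4.2).
- For $a_{j+1}$ with $j>k$, it is at least $\delta_j+g_k(s)-\beta\delta_j>g_k(s)$, by (i).

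So $f_{k+1}(s)$ is the only minimizer. Since $\|e_k\|\ge\Lambda(e_k)\ge b_k$, we have (b). Every feasible action other than $a_*$ has positive cost, which gives (a). ∎

If we do not ask for a unique optimal policy, one process serves for all orders $m$.

THEOREM 4.2. *Let $P$ be any Markov kernel on $S$ with $\rho=\rho(P)>0$. There is a process on $S$ satisfying (I), (II), (III\*), with finite sets $A(s)$ and with $P$ as an optimal kernel, in which one sequence $(v_k)$ is a run of every order and*
$$\|v^*-v_k\|=\frac{(\beta\rho)^k}{k+1}\qquad\text{for all }k\ge0 .$$

PROOF. Put $\gamma_k=\rho(k+1)/(k+2)$. Take any point $y_0$ and an $n_0$ with $y_0\notin B_{n_0}$, and let $u_0=1_{B_{n_0}}$. Given $u_k$, choose $y_{k+1}$ with $u_k(y_{k+1})=1$. Then choose $n_{k+1}>n_k$ with $y_{k+1}\notin B_{n_{k+1}}$, and put
$$u_{k+1}=1_{B_{n_{k+1}}}\min\{1,\ Pu_k/\gamma_k\}.$$

We check that the points $y_k$ exist. By induction $u_{k+1}\le u_k$. Also $\Lambda(u_0)=1$, so $u_0$ takes the value 1. Since $u_{k+1}\ge Pu_k$ on $B_{n_{k+1}}$, we have $\Lambda(u_{k+1})\ge\rho\Lambda(u_k)>0$. If $u_{k+1}<1$ everywhere, then $\gamma_ku_{k+1}=Pu_k\ge Pu_{k+1}$ on $B_{n_{k+1}}$. Applying $\Lambda$ gives $\gamma_k\ge\rho$, which is false. So $u_{k+1}$ takes the value 1. Note that $u_k(y_j)=1$ for $k<j$, and $u_k(y_j)=0$ for $k\ge j$.

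Put $e_k=(\beta\rho)^ku_k/(k+1)$. Then $e_{k+1}\le\beta Pe_k$. Let $a_j$ lead to $y_j$ at cost $e_{j+1}(s)$, with $D_0=S$ and $D_j=\{u_j>0\}$ for $j\ge1$.

Let $f_{k+1}(s)=a_j$, where $j$ is the largest index not exceeding $k$ with $s\in D_j$. This action costs $e_{k+1}(s)$, because if $j<k$ then $e_{j+1}(s)=e_{k+1}(s)=0$. It leads to a point where $e_k=e_{k+1}=0$. Hence
$$L_{f_{k+1}}(-e_k)=L_{f_{k+1}}(-e_{k+1})=-e_{k+1}.$$
No action gives less than $e_{k+1}(s)$ in (3.1). Indeed, $a_*$ gives $\beta Pe_k(s)$, the action $a_j$ with $j\le k$ gives $e_{j+1}(s)$, and $a_j$ with $j>k$ gives at least $\beta\|e_k\|$. So $v_k=-e_k$ is a run of every order. ∎

DEFINITION 4.1. For a Markov kernel $P$ on $S$, let $R_m(P)$ be the supremum of $\limsup_k\|v^*-v_k\|^{1/k}$. The supremum is over all runs of order $m$, in all processes on $S$ with discount factor $\beta$ that satisfy (I), (II), (III\*) and have $P$ as an optimal kernel.

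THEOREM 4.3. *For every Markov kernel $P$ on a Borel set and every $1\le m\le\infty$,*
$$R_m(P)=\max\{\beta^m,\ \beta\rho(P)\},$$
*and the supremum is attained. For $m=\infty$ it is attained by Howard's routine in a process with a unique optimal stationary policy. In particular, $R_\infty(P)<\beta=R_1(P)$ if and only if $P$ satisfies Doeblin's condition, and $R_\infty(P)=0$ if and only if $\rho(P)=0$.*

PROOF. The upper bound is Theorem 3.1. In the process with the single action $a_*$, the run from $v_0=-1$ has error $\beta^{mk}$ for $k\ge1$. This process also covers the case $\rho(P)=0$. Theorems 4.1 and 4.2 give the rest. ∎

REMARK 4.1. A particular process may converge faster than $R_m(P)$. In Theorems 4.1 and 4.2 the number of feasible actions is finite at each state, but it need not be bounded over $S$.

**5. Setwise continuity.** Assumption (III) suffices for the convergence of the routine [4]. We now determine on which state spaces it also suffices for our estimate.

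THEOREM 5.1. (a) *If $S$ is countable, Theorems 3.1 and 4.3 hold with (III) in place of (III\*).*

(b) *Let $S$ be uncountable, and let $0<\gamma<\beta$. There is a process on $S$ satisfying (I), (II), (III) whose only optimal stationary policy has a kernel $P$ of rank one, so that $\rho(P)=0$. In this process Howard's routine, from a suitable $f_0$, meets no ties and has $\|v^*-I(f_k^\infty)\|=\gamma^k$ for all $k$.*

PROOF. (a) On a countable set, (III) implies (III\*) by Scheffé's theorem.

(b) Choose $0<\delta<1$ with $\gamma(1+\beta\delta)<\beta(1-\delta)$. Take an atomless probability measure $\mu$ on $S$, and independent Borel sets $E_0,E_1,\dots$ of measure $\delta$. Put $\kappa=1-(1-\beta)\delta$ and
$$e_k=\gamma^k\big(1-(1-\beta)1_{E_k}\big),\qquad c_k=e_k-\beta\kappa\gamma^k .$$
Then $0<c_k\le\gamma^k(1-\beta)(1+\beta\delta)$.

Let all the actions $a_*,a_0,a_1,\dots$ be feasible everywhere. Let $a_*$ and $a_0$ have law $\mu$, and let $a_{k+1}$ have law $\mu(\cdot\mid E_k)$. Let $a_*$ cost nothing, and let $a_k$ cost $c_k$. Clearly (I) and (II) hold. The functions $1_{E_k}-\delta$ are orthogonal in $L^2(\mu)$ and have equal norms, so Bessel's inequality gives (III). The only optimal stationary policy always uses $a_*$.

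The integral of $e_k$ is $\beta\gamma^k$ under the law of $a_{k+1}$, and $\kappa\gamma^k$ under every other law. Hence $f_k\equiv a_k$ has return $-e_k$. In (3.1) at time $k$, the action $a_*$ gives $\beta\kappa\gamma^k$, and every $a_j$ with $j\ne k+1$ gives more. The action $a_{k+1}$ gives at most
$$\gamma^{k+1}(1-\beta)(1+\beta\delta)+\beta^2\gamma^k<\beta\kappa\gamma^k .$$
So the routine produces $f_0,f_1,\dots$, and $\|e_k\|=\gamma^k$. ∎

**6. Unbounded reward and average reward.** Assume (I) and (II). Let $\Gamma(\cdot\mid s,a)$ be a nonnegative kernel of mass at most $\kappa\in(0,1)$, continuous in $a$ in total variation. Consider the equation
$$u(s)=\max_{a\in A(s)}\Big\{r(s,a)+\int u\,d\Gamma(\cdot\mid s,a)\Big\}. \tag{6.1}$$
It is the optimality equation of a process with discount factor $\kappa$ and law $\Gamma/\kappa$, in which the missing mass goes to an added absorbing state with reward zero. A perturbation of finite rank does not change $\rho$. So, by Theorem 3.1, Howard's routine for (6.1) has rate at most $\rho(\Gamma_{f^*})$ for every optimal $f^*$. Two standard transformations lead to this form.

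COROLLARY 6.1. *Assume (I). Let $w\ge1$ be a Borel function such that $r/w$ satisfies (II), the measure $w(t)\,q(dt\mid s,a)$ is continuous in $a$ in total variation, and*
$$\beta\int w\,dq(\cdot\mid s,a)\le\kappa w(s)\qquad\text{for all }s,a,$$
*where $\kappa<1$. Then, in the norm $\|v/w\|$, Howard's routine has rate at most $\beta\rho(w^{-1}Pw)$ for every optimal kernel $P$.*

PROOF. Use the reward $r/w$ and the kernel $\Gamma(dt\mid s,a)=\beta w(t)q(dt\mid s,a)/w(s)$. The substitution $u=v/w$ carries returns to returns and preserves greedy selections. ∎

EXAMPLE 6.1. Let $S=\mathbb R^d$, and let the next state be $F(s,a)+\xi$, where $\xi$ is a nondegenerate Gaussian vector. Assume (I). Let $F$ and $r$ be Borel and continuous in $a$, with $|F(s,a)|\le\alpha|s|+b$ for some $0\le\alpha<1$, and $|r(s,a)|\le b\,e^{|s|}$.

Take $w=L+e^{|s|}$. Then
$$\int w\,dq\le L+C_1e^{\alpha|s|}\le w+C_2,$$
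with constants independent of $L$. So Corollary 6.1 applies when $L$ is large.

The mass of $\Gamma(\cdot\mid s,a)$ tends to zero, uniformly in $a$, as $|s|\to\infty$. For bounded $s$, its densities lie below one integrable function. Hence every stationary kernel of the transformed process satisfies (2.1) with $\ell=1$ and any $\sigma>0$. For $\nu$ we may take the average of a Gaussian law and the point mass at the added state. Thus Howard's routine converges superlinearly, uniformly on bounded sets, although $F$ and $r$ need be neither smooth nor convex.

For the average reward, Howard's routine solves $g_k+h_k=r(\cdot,f_k(\cdot))+P_{f_k}h_k$ for a constant $g_k$ and a function $h_k$ that vanishes at a fixed state $s_0$. It then lets $f_{k+1}$ maximize $r+\int h_k\,dq$.

COROLLARY 6.2. *Assume (I), (II), (III\*). Suppose that some $w\in M(S)$, $w\ge1$, satisfies*
$$w(s)\ge1+\int_{S\setminus\{s_0\}}w\,dq(\cdot\mid s,a)\qquad\text{for all }s,a .$$
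*Then the equation $g+h=\max_{a\in A(\cdot)}\{r+\int h\,dq\}$ has a unique bounded Borel solution $(g^*,h^*)$ with $h^*(s_0)=0$. If $P$ is the kernel of a maximizing selection, then $\rho(P)<1$, and*
$$|g^*-g_k|+\|h^*-h_k\|=O(\lambda^k)\qquad\text{for every }\lambda>\rho(P).$$

PROOF. We use the transformation of Akian and Gaubert [1]. Define $\Gamma$ by
$$w(s)\int u\,d\Gamma(\cdot\mid s,a)=\int w\,\big(u-u(s_0)\big)\,dq(\cdot\mid s,a)+\big(w(s)-1\big)u(s_0).$$
By the hypothesis on $w$, this kernel is nonnegative. Its mass is $1-1/w(s)\le1-1/\|w\|$.

The substitution $u=g+h/w$ is invertible, since $g=u(s_0)$. It turns the optimality equation, the evaluation equations and the greedy selections into those of (6.1) with reward $r/w$. Finally, $\Gamma_f$ differs from $w^{-1}P_fw$ by an operator of rank at most one. Therefore $\rho(P_f)=\rho(\Gamma_f)\le1-1/\|w\|$. ∎
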